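# A Short Proof of the Optimal Partition Theorem for Instantaneous Mixtures With Arbitrary Rank

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu, Hu, and Zhang proved that a maximum partition of a mixing matrix is the only maximum partition if the ranks of its blocks add up to the rank of the matrix. This paper derives their theorem directly from the definition of a partition, by one projection and one count. The proof uses no lemma, choice of bases, or case distinction, and it also shows that such a partition refines every other partition. Short proofs are given as well for their identifiability criterion and, for independent real sources whose kurtoses are nonzero and of one sign, for their theorem on a cumulant cost function. Their assertion that an optimal partition fixes the outputs up to scale is shown to fail in general and is replaced by an exact rank criterion.**

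***Index Terms*—Blind source separation, common refinement, cumulants, direct sum, ill-conditioned case, optimal partition.**

## I. INTRODUCTION

Blind source separation seeks to recover independent signals from observed combinations of them. In the instantaneous linear model, the observations are

$$x=As, \tag{1}$$

where $s=(s_1,\dots,s_n)^T$ holds the sources and $A$ is an unknown $m\times n$ mixing matrix. A $q\times m$ separation matrix $B$ produces the outputs

$$y=Bx=Cs,\qquad C=BA. \tag{2}$$

Classical independent component analysis [4] treats matrices $A$ of full column rank. In the ill-conditioned case, where the rank is less than $n$, some sources can be recovered linearly only in groups. Cao and Liu [2] determined which groupings can be achieved, and Li and Wang [3] studied the extraction of one group at a time. Several groupings may attain the largest possible number of groups. Liu, Hu, and Zhang [1, Th. 2] showed that this cannot happen if one of those groupings has additive ranks. I take this optimal partition theorem as the main theorem of [1], and I know of no proof of it other than theirs.

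Their proof chooses a basis in each block and treats blocks of one column apart from the rest. It applies the extraction theorem of [3] repeatedly, derives an auxiliary independence property, and finally splits a block to contradict maximality. The proof given here keeps only the idea of splitting. Projection onto the span of a block shows that the intersections of the given blocks with those of any other partition again form a partition. By maximality, no given block has been cut.

The ingredients are classical. Whitney [5] proved that a matroid decomposes uniquely into nonseparable components with additive ranks. That statement compares two decompositions with additive ranks, whereas the competing partition in [1] is not assumed to have them. The projection step is the linear form of the description of the flats of a direct sum of matroids [6, Ch. 4]. Arguments in which a second decomposition would split an irreducible factor are also common in identifiability theory (see, e.g., [7]). None of these results is assumed below.

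Section II contains the identifiability criterion and the main theorem. Section III determines when a partition fixes the outputs, and Section IV treats the cost function. Two examples follow in Section V and a conclusion in Section VI. Theorems 2 and 4 are proved in the Appendix. The theorems are numbered as their counterparts in [1]. My copy of [1] lacked its formulas, so I restored the statements from its prose and proofs. Remarks 1, 2, and 4 record the correspondence.

## II. IDENTIFIABILITY AND OPTIMAL PARTITION

In Sections II and III the matrices may be real or complex. Let $N=\{1,\dots,n\}$, and let $a_1,\dots,a_n$ be the columns of $A$. For $S\subseteq N$, write

$$S^c=N\setminus S,\qquad V(S)=\operatorname{span}\{a_k:k\in S\},\qquad r(S)=\dim V(S).$$

The *support* of a row vector is the set of indices of its nonzero entries. A *grouping* is a family of disjoint nonempty sets, called blocks, whose union is $N$.

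*Definition 1:* The matrix $B$ *separates* the grouping $\{S_1,\dots,S_p\}$ if row $i$ of $BA$ has support $S_i$ for $i\le p$ and any further rows are zero.

*Definition 2:* A nonempty set $S\subseteq N$ is *admissible* if

$$a_k\notin V(S^c)\quad\text{for every }k\in S. \tag{3}$$

A *partition of $A$* is a grouping whose blocks are all admissible. It is *maximum* if no partition of $A$ has more blocks, and *optimal* if it is the only maximum partition. The order of the blocks is disregarded.

*Remark 1:* In [1], each block must satisfy two conditions: the columns outside it have rank less than $r(N)$, and adjoining any column of the block to them raises their rank. The second condition is (3), and it implies the first. The two definitions therefore agree.

*Theorem 1:* Suppose that $A$ has no zero column. A grouping $\{S_1,\dots,S_p\}$ is separated by some nonsingular $m\times m$ matrix if and only if $r(S_i)=1$ and $r(S_i^c)=r(N)-1$ for every $i$.

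*Proof:* Let $e_i$ be the $i$th coordinate vector. If $B$ separates the grouping, the columns of $BA$ indexed by $S_i$ are nonzero multiples of $e_i$. A nonsingular $B$ preserves the rank of every set of columns, so $r(S_i)=1$, $r(S_i^c)=p-1$, and $r(N)=p$.

Conversely, let $u_i$ span the line $V(S_i)$. Since $r(S_i^c)<r(N)$, no $u_i$ lies in the span of the others. Hence some nonsingular $B$ sends each $u_i$ to $e_i$. It separates the grouping, because each $a_k$ with $k\in S_i$ is a nonzero multiple of $u_i$. ∎

A zero column represents a source that reaches no sensor. If there is one, no grouping can be separated and $A$ has no partition.

The main theorem is the following.

*Theorem 2:* Let $\{S_1,\dots,S_p\}$ be a maximum partition of $A$ such that

$$r(S_1)+\dots+r(S_p)=r(N). \tag{4}$$

Then it is the optimal partition of $A$. Moreover, every block of every partition of $A$ is a union of some of the $S_i$.

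*Proof:* The proof is in the Appendix and uses only Definition 2.

*Remark 2:* Condition (4) says that bases of the blocks together form a basis of the column space, which is the form in which the proof in [1] uses its hypothesis. The blocks may have any ranks, and no condition like (4) is placed on the other partitions. The proof works over any field.

## III. PROPERTY OF MAXIMUM PARTITIONS

A partition specifies which sources enter each output. The next theorem decides when it also specifies their weights. Its existence assertion is due to Cao and Liu [2].

*Theorem 3:* Let $S$ be admissible. Then row vectors of the form $bA$ with support $S$ exist. They are all proportional to one another if and only if $r(S^c)=r(N)-1$.

*Proof:* Let $W$ consist of the vectors in the row space of $A$ that vanish on $S^c$. Restriction to $S^c$ maps the row space onto a space of dimension $r(S^c)$ and has kernel $W$. Hence $\dim W=r(N)-r(S^c)$.

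For $k\in S$, condition (3) gives a row vector $b$ that annihilates $V(S^c)$ but not $a_k$. Thus $\{c\in W:c_k=0\}$ is a proper subspace of $W$. The vectors of $W$ with support $S$ are those outside these finitely many proper subspaces. They form a nonempty open subset of $W$ and so span $W$. They are therefore all proportional exactly when $\dim W=1$. ∎

*Corollary 1:* Let $\{S_1,\dots,S_p\}$ be a partition of $A$ satisfying (4). The weights of its $i$th output are unique up to scale if and only if $r(S_i)=1$.

*Proof:* By (4), the sum of the spaces $V(S_i)$ is direct, so $r(N)-r(S_i^c)=r(S_i)$. ∎

*Remark 3:* All outputs are thus unique up to scale under the conditions of Theorem 1, and in particular for the maximum partition of a matrix of full column rank. This recovers [1, Cors. 2 and 3]. The same uniqueness is asserted in [1, Cor. 1] for every optimal partition, and in [1, Th. 3] under an assumption on pairs of maximum partitions. Example 2 shows that these two assertions need the additional rank condition of Theorem 3.

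## IV. COST FUNCTION AND GRADIENT-BASED METHOD

In this section all matrices and signals are real. For zero-mean random variables $u$ and $v$ with finite fourth moments, put

$$\operatorname{Cum}_{2,2}(u,v)=E[u^2v^2]-E[u^2]E[v^2]-2(E[uv])^2 .$$

The kurtosis of $s_k$ is $\kappa_k=E[s_k^4]-3(E[s_k^2])^2$. Fix $p$ with $1\le p\le q$, and define

$$J(B)=\sum_{i=1}^{p}\ \sum_{j=i+1}^{q}\operatorname{Cum}_{2,2}(y_i,y_j)^2 . \tag{5}$$

The choice $p=q$ includes every pair of outputs. Two outputs *share a source* if the supports of the corresponding rows of $C$ meet.

*Theorem 4:* Let the sources be mutually independent, with zero means and finite fourth moments, and let their kurtoses be all positive or all negative.

1) $J(B)=0$ if and only if none of $y_1,\dots,y_p$ shares a source with any other output. In that case $y_1,\dots,y_p$ are mutually independent.

2) Every stationary point of $J$, and hence every local minimum, satisfies $J=0$ and is a global minimum.

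3) Let $A$ have full column rank, and let $B$ be a local minimum. Suppose either that $p\ge n$ and $y_1,\dots,y_n$ are nonzero, or that $p=q=m$ and $B$ is nonsingular. Then the nonzero outputs are the $n$ sources, up to order and scale. If $q=n$, then $B$ has rank $n$.

*Proof:* The proof is in the Appendix.

*Remark 4:* The first alternative in part 3) includes a nonsingular $B$ whose first $n$ outputs are nonzero, which is the ordering adopted in [1]. The proof also applies if the terms of (5) carry positive weights, or if the squares are replaced by absolute values.

*Remark 5:* By part 2), every equilibrium of the gradient flow $\dot B=-\mu\nabla J(B)$, $\mu>0$, used in [1] has $J=0$. One must still check that the desired outputs are nonzero. Also, contrary to a comment after [1, Th. 4], $J=0$ does not force every source to appear in an output: take $A=I_3$ and let $B$ consist of its first two rows.

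## V. EXAMPLES

*Example 1:* Condition (4) cannot be dropped from Theorem 2. Let

$$A=\begin{bmatrix}1&0&0&1\\0&1&0&1\\0&0&1&1\end{bmatrix}.$$

Any three columns form a basis, so a set is admissible exactly when it has at least two elements. Each of the three ways of dividing $N$ into two pairs is a maximum partition. In each, the ranks of the blocks sum to $4$, while $r(N)=3$.

*Example 2:* An optimal partition need not fix the outputs, even under (4). Let

$$A=\begin{bmatrix}1&0&0&0\\0&1&0&1\\0&0&1&1\end{bmatrix}.$$

Since $a_4=a_2+a_3$, an admissible set that meets $\{2,3,4\}$ contains at least two of these indices. Every partition therefore keeps all three in one block. The sets $\{1\}$ and $\{2,3,4\}$ are admissible, so they form the optimal partition, and their ranks add up to $3$. Both

$$B=\begin{bmatrix}1&0&0\\0&1&1\end{bmatrix}\quad\text{and}\quad \tilde B=\begin{bmatrix}1&0&0\\0&1&2\end{bmatrix}$$

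separate this partition. Their second outputs, $s_2+s_3+2s_4$ and $s_2+2s_3+3s_4$, are not proportional. This contradicts [1, Cor. 1]. It also contradicts [1, Th. 3], whose assumption on pairs of distinct maximum partitions holds vacuously here.

## VI. CONCLUSION

A partition with additive ranks can be intersected with any other partition of the mixing matrix, and the result is again a partition. The optimal partition theorem of [1] follows from this fact by counting blocks. Uniqueness of the output weights is a separate question, decided for each block by whether its removal lowers the rank by exactly one.

## APPENDIX
## PROOFS OF THEOREMS 2 AND 4

*Proof of Theorem 2:* The spaces $V(S_i)$ span $V(N)$, so (4) gives

$$V(N)=V(S_1)\oplus\dots\oplus V(S_p). \tag{6}$$

Let $\{T_1,\dots,T_h\}$ be any partition of $A$. Every nonempty set $S_i\cap T_j$ is admissible. Otherwise, some $k\in S_i\cap T_j$ would satisfy a relation

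$$a_k=\sum_{l\notin S_i\cap T_j}\lambda_l a_l .$$

Taking the $V(S_i)$-component of both sides in (6) gives

$$a_k=\sum_{l\in S_i\setminus T_j}\lambda_l a_l\in V(T_j^c),$$

which contradicts the admissibility of $T_j$.

The nonempty sets $S_i\cap T_j$ thus form a partition of $A$, and by maximality there are at most $p$ of them. Each of $S_1,\dots,S_p$ contains at least one of them, hence exactly one, and so lies within a single $T_j$. Every $T_j$ is therefore a union of some of the $S_i$. If $h=p$, the two partitions coincide. ∎

*Proof of Theorem 4:*

1) Cumulants are multilinear, and the mixed cumulants of independent variables vanish. This gives the standard identity, also used in [1] and [3],

$$\operatorname{Cum}_{2,2}(y_i,y_j)=\sum_{k=1}^n\kappa_k\,c_{ik}^2c_{jk}^2 . \tag{7}$$

The $\kappa_k$ are nonzero and of one sign, so (7) vanishes exactly when rows $i$ and $j$ of $C$ have disjoint supports. Outputs formed from pairwise disjoint sets of independent sources are mutually independent.

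2) By (5) and (7), $J$ is a nonnegative polynomial with $J(tB)=t^8J(B)$. At a stationary point,

$$0=\frac{d}{dt}J(tB)\Big|_{t=1}=8J(B).$$

This is Euler's identity for homogeneous functions, and it replaces the output-by-output computation of derivatives in [1]. I recall a similar scaling observation from work on nonorthogonal joint diagonalization (see, e.g., [8]).

3) Under either alternative, at least $n$ of the first $p$ rows of $C$ are nonzero. Under the second, this holds because $C$ has rank $n$. Choose $n$ such rows. By parts 1) and 2), the support of each is disjoint from that of every other row of $C$. Now $n$ disjoint nonempty subsets of $N$ must be its $n$ singletons. Hence each chosen row carries one source, each source occurs once, and all other rows vanish. If $q=n$, then $n=\operatorname{rank}C\le\operatorname{rank}B\le n$. ∎

## REFERENCES

[1] D. Liu, S. Hu, and H. Zhang, "Simultaneous blind separation of instantaneous mixtures with arbitrary rank," *IEEE Trans. Circuits Syst. I*, vol. 53, no. 10, pp. 2287–2298, 2006.

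[2] X.-R. Cao and R.-W. Liu, "General approach to blind source separation," *IEEE Trans. Signal Process.*, vol. 44, no. 3, pp. 562–571, 1996.

[3] Y. Li and J. Wang, "Sequential blind extraction of instantaneously mixed sources," *IEEE Trans. Signal Process.*, vol. 50, no. 5, pp. 997–1006, 2002.

[4] P. Comon, "Independent component analysis, a new concept?" *Signal Process.*, vol. 36, no. 3, pp. 287–314, 1994.

[5] H. Whitney, "On the abstract properties of linear dependence," *Amer. J. Math.*, vol. 57, no. 3, pp. 509–533, 1935.

[6] J. Oxley, *Matroid Theory*, 2nd ed. Oxford, U.K.: Oxford Univ. Press, 2011.

[7] S. Matthes, Z. Han, and H. Shen, "Mechanistic independence: A principle for identifiable disentangled representations," arXiv:2509.22196, 2025.

[8] B. Afsari, "Gradient flow based matrix joint diagonalization for independent component analysis," M.S. thesis, Univ. of Maryland, 2004.
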